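\documentclass[10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title{\huge A SHORT CONVERGENCE PROOF FOR LEARNING UNDER DISTRIBUTED FEATURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

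\begin{abstract}
This work revisits the pipelined variance-reduced dynamic diffusion algorithm
(PVRD$^2$) of Ying, Yuan, and Sayed, in which networked agents minimize an
empirical risk while each holds only part of every feature vector. We give a
short, self-contained proof of their linear convergence theorem under the same
assumptions, with a slightly better rate and a closed-form step-size condition.
The proof controls both the disagreement among the agents and the staleness of
their stored scores by a single number per sample. This number contracts when
the sample passes through the pipeline, and grows at most in proportion to the
distance traveled by the iterate. The algorithm can then be treated as gradient
descent with a small error.
\end{abstract}

\begin{IEEEkeywords}
distributed features, dynamic diffusion, pipeline, variance reduction, inexact
gradient descent, linear convergence.
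\end{IEEEkeywords}

\section{Introduction and Problem Formulation}

In many learning tasks, the attributes of a sample are recorded at different
sites and cannot be pooled. The sites must then fit a common model by
exchanging short messages with their neighbors. We consider $K$ such agents,
$N$ samples with features $h_n\in\R^M$ and labels $\gamma_n$, and the risk
\begin{equation}
R(w)=\frac1N\sum_{n=1}^N Q(h_n\tran w;\gamma_n)+r(w),
\label{risk}
\end{equation}
with loss $Q$, regularizer $r$, and minimizer $w^\star$. The vectors $h_n$ and
$w$ are cut into $K$ matching blocks, and agent $k$ owns $h_{n,k}$ and $w_k$.
The regularizer separates over the blocks, so that
\begin{equation}
h_n\tran w=\sum_{k=1}^K h_{n,k}\tran w_k,\qquad r(w)=\sum_{k=1}^K r(w_k).
\end{equation}
Every agent needs the score $h_n\tran w$ to evaluate its part of the gradient,
but knows only one term of it.

Ying, Yuan, and Sayed \cite{ying} introduced PVRD$^2$ for this problem. It
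estimates the scores by dynamic average consensus \cite{zhu-martinez},
suppresses gradient noise as in SAGA \cite{saga}, and overlaps its consensus
rounds in a pipeline. Their main result, \cite[Theorem~1]{ying}, is that the
iterates converge linearly to $w^\star$ in mean square for all sufficiently
small constant step-sizes. Our purpose is to prove this result more simply.

\subsection{Related Works}

The only earlier proof of the theorem known to us is the original one. Later
work on distributed features, such as \cite{ancelin}, analyzes other
algorithms. The argument in \cite{ying} expands the squared error, uses the
unbiasedness of the SAGA correction, and treats the delayed cross term with a
three-point inequality. It measures the stored variables in three ways: against
their network average, against the optimal scores, and against the local inner
products. The resulting six coupled recursions are resolved by an induction
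that involves a tuned combination of two of them, a lemma on sequences, and a
chain of five constants. We keep from \cite{ying} its conservation law for the
stored variables, its delayed conditioning, and the idea of finishing by
induction. All three are justified below.

Our other starting points come from the analysis of gradient methods with
errors. G\"urb\"uzbalaban, Ozdaglar, and Parrilo \cite{iag} treat the
incremental aggregated gradient method as gradient descent with an error that
is bounded by the lengths of recent steps. Zhu, Heath, and Mitra \cite{short}
obtain a short analysis of SAG \cite{sag} and SAGA from this viewpoint, without
using unbiasedness. They bound the ages of the stored gradients with high
probability over a finite horizon. Driggs, Liang, and Sch\"onlieb
\cite{biased} bound the mean-square error of such estimators by past step
lengths. For gradient tracking over networks, Nedi\'c, Olshevsky, and Shi
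\cite{diging} close a cycle of error bounds by a small-gain argument, and our
final induction is an elementary argument of that kind. These results do not
cover PVRD$^2$, where even a freshly stored score is inexact and inherits part
of the error of an older one.

\subsection{Novelty and Contributions}

The new step is to merge the analyses of consensus and of variance reduction.
For each sample, the network holds two estimates of the score: the one stored
for the SAGA correction, and the one it would feed into the pipeline. We
compare both with the score at the \emph{current} iterate and keep the larger
error. When the sample leaves the pipeline, the two estimates, evaluated at the
iterate with which it entered, are the same vector. One contraction estimate
therefore serves for both.

This leaves two recursions, one for the iterate and one for the memory, linked
by a bound on the gradient error. We write them for root-mean-square norms,
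where the triangle inequality applies and no cross terms arise. The proof needs
no unbiasedness, no three-point inequality, no weighted Lyapunov function, and
no bound on the ages of the stored entries. It also covers the event that a
sample is drawn again while it is still in the pipeline, which the recursions
in \cite{ying} pass over (see Section~\ref{sec.delay}).

\emph{Notation}: Random quantities are set in boldface. The indices $n$ and $k$
refer to samples and agents, while $i$ and $j$ count iterations. We write
${\rm col}\{\cdot\}$ for vertical stacking, $\one$ for the all-ones vector in
$\R^K$, $\|\cdot\|$ for the Euclidean or spectral norm, and
$\rms{\boldsymbol{x}}=(\E\|\boldsymbol{x}\|^2)^{1/2}$.

\section{Dynamic Diffusion With Pipeline}

\subsection{Network Model}

In one consensus round, agent $k$ forms a weighted average of the values held
by its neighbors $\ell$, with weights $a_{\ell k}\ge0$. The matrix
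$A=[a_{\ell k}]$ is symmetric, so a round multiplies the vector of all values
by $A$. Exact averaging would multiply it by the orthogonal projection
$P=\frac1K\one\one\tran$.

We describe the local computations by two maps. For $w\in\R^M$ and
$z\in\R^K$, let
\begin{align}
S_nw&={\rm col}\{Kh_{n,k}\tran w_k\}_{k=1}^K\in\R^K,\label{S}\\
G_n(z)&={\rm col}\{\nabla_zQ(z_k;\gamma_n)h_{n,k}\}_{k=1}^K\in\R^M.\label{G}
\end{align}
Thus $G_n(z)$ is the loss gradient that results when agent $k$ takes the score
to be $z_k$. The vector of true scores is $PS_nw=(h_n\tran w)\one$, and hence
\begin{equation}
\nabla R(w)=\frac1N\sum_{n=1}^NG_n(PS_nw)+\nabla r(w).
\label{gradR}
\end{equation}

\subsection{The PVRD$^2$ Recursion}

For every sample $n$, the network stores two vectors $\bu_n^i,\bv_n^i\in\R^K$,
whose $k$-th entries reside at agent $k$. Fix a pipeline depth $J\ge1$ and let
$d=J-1$. At iteration $i=0,1,\ldots$, a common index $\bn_i$ is drawn
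uniformly from $\{1,\ldots,N\}$, independently of the past. The vector
\[
\bu^i_{\bn_i}-\bv^i_{\bn_i}+S_{\bn_i}\bw_i
\]
enters the pipeline and undergoes one consensus round in each of the iterations
$i,\ldots,i+d$. It then leaves, together with an unprocessed copy of
$S_{\bn_i}\bw_i$. The sample that leaves at iteration $i\ge d$ is therefore
$\bm_i=\bn_{i-d}$. Stacked over the agents, Algorithm~3 of \cite{ying} reads as
follows.

\medskip
\noindent\rule{\linewidth}{0.4mm}\\
\textbf{Algorithm 1 (PVRD$^2$ \cite{ying}, in network form)}\\[-2mm]
\rule{\linewidth}{0.4mm}\\
Start from $\bw_0=0$ and $\bu_n^0=\bv_n^0=0$. For $i\ge d$:
\begin{align}
\bz_n^i&=A^J\big(\bu_n^{i-d}-\bv_n^{i-d}+S_n\bw_{i-d}\big)\label{z}\\
\bg_i&=G_{\bm_i}(\bz^i_{\bm_i})-G_{\bm_i}(\bu^i_{\bm_i})\nonumber\\
&\quad+\frac1N\sum_{n=1}^NG_n(\bu_n^i)+\nabla r(\bw_i)\label{g}\\
\bw_{i+1}&=\bw_i-\mu\bg_i\label{w}\\
(\bu_n^{i+1},\bv_n^{i+1})&=
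\begin{cases}
(\bz_n^i,\;S_n\bw_{i-d}),&n=\bm_i\\
(\bu_n^i,\;\bv_n^i),&n\ne\bm_i
\end{cases}\label{uv}
\end{align}
\rule{\linewidth}{0.4mm}
\medskip

We define $\bz_n^i$ for every $n$, although only $\bz^i_{\bm_i}$ is computed.
For $i<d$, the pipeline returns its initial contents, which are zero. The
stored vectors then remain zero, and \eqref{w} holds with
$\bg_i=\frac1N\sum_nG_n(0)+\nabla r(\bw_i)$. This start-up phase is
deterministic. The case $J=1$ is the algorithm called VRD$^2$ in \cite{ying}.

\section{Algorithm Analysis}

\subsection{Effects of the delay}\label{sec.delay}

By \eqref{z}--\eqref{uv}, the variables $\bw_j,\bu_n^j,\bv_n^j$ with $j\le i$
are functions of $\bn_0,\ldots,\bn_{i-d-1}$. We call these variables the
\emph{history at time $i$}. For $i\ge d$, the index $\bm_i=\bn_{i-d}$ is thus
uniform and independent of the history. Each random variable below takes
finitely many values, so all expectations are finite.

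Note also that \eqref{z} reads the memory at time $i-d$. If an earlier copy of
sample $n$ leaves the pipeline in one of the iterations $i-d,\ldots,i-1$, then
$\bu_n^{i-d}-\bv_n^{i-d}$ need not equal $\bu_n^i-\bv_n^i$. The bound on the
consensus error in \cite[Appendix~A]{ying} uses the second vector in place of
the first. We work with \eqref{z} throughout.

\subsection{Convergence Analysis}

The hypotheses are those of \cite{ying}.

\begin{assumption}[\textsc{Risk Function}]\label{as.risk}
For every $n$, the map $w\mapsto\nabla_wQ(h_n\tran w;\gamma_n)$ is
$L$-Lipschitz and the map $z\mapsto\nabla_zQ(z;\gamma_n)$ is
$\delta$-Lipschitz. The regularizer is convex with an $\eta$-Lipschitz
gradient. For some $\nu>0$ and all $w,w'\in\R^M$,
\begin{equation}
\big(\nabla R(w)-\nabla R(w')\big)\tran(w-w')\ge\nu\|w-w'\|^2.
\label{strong}
\end{equation}
\end{assumption}

\begin{assumption}[\textsc{Topology}]\label{as.top}
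The matrix $A$ is symmetric and doubly stochastic, its graph is strongly
connected, and one of its diagonal entries is positive.
\end{assumption}

Such a matrix is primitive. By the Perron--Frobenius theorem
\cite[Ch.~8]{horn}, its eigenvalue $1$ is simple, and the largest magnitude
$\lambda$ of its other eigenvalues is less than $1$. By symmetry,
\begin{equation}
\|A^J-P\|=\lambda^J,\qquad A^JP=PA^J=P.
\label{mix}
\end{equation}
We also introduce the constants
\begin{equation}
\Lambda=L+\eta,\qquad h=\max_{n,k}\|h_{n,k}\|,\qquad \beta=K\delta h^2.
\end{equation}
The gradient $\nabla R$ is $\Lambda$-Lipschitz, so $\nu\le\Lambda$.

\begin{theorem}[\textsc{Linear Rate of PVRD}$^2$]\label{thm}
Let Assumptions \ref{as.risk} and \ref{as.top} hold, let $J\ge1$, and suppose
that
\begin{equation}
0<\mu\le\mu_0=\frac{(1-\lambda^J)\,\nu}{J\Lambda\,(\Lambda+80N\beta)}.
\label{step}
\end{equation}
Then there is a constant $C$, independent of $i$, $k$, and $\mu$, such that for
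every agent $k$ and all $i\ge0$,
\begin{equation}
\E\|\bw_{i,k}-w_k^\star\|^2\le\E\|\bw_i-w^\star\|^2\le C\rho^i,
\label{claim}
\end{equation}
where
\begin{equation}
\rho=\max\Big(1-\frac{1-\lambda^J}{2N},\;1-\frac{\mu\nu}{4}\Big).
\label{rho}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app}.
\end{IEEEproof}

Theorem~1 of \cite{ying} asserts this bound for sufficiently small $\mu$, with
$1-\mu\nu/5$ as the second term of \eqref{rho}. It therefore follows from
Theorem~\ref{thm}. In the proof, the first term of \eqref{rho} comes from the
recursion for the memory, and the second from the recursion for the iterate.

\textbf{Remark}: The statement in \cite{ying} specifies no step-size threshold.
Its proof imposes $\mu\le1/(2\nu N)$ along with further conditions, one of
which involves its chain of constants. Both thresholds are thus $O(1/N)$. We
have not optimized \eqref{step}, and the conditions in \cite{ying} can be more
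generous, notably when $\lambda^J$ is small. \hfill$\square$

Because \eqref{rho} has the constant $1/4$ at every depth, taking $J=1$ also
gives the rate stated in \cite[Corollary~1]{ying}.

\begin{corollary}[\textsc{Linear Rate of VRD}$^2$]
Under Assumptions \ref{as.risk} and \ref{as.top} and condition \eqref{step}
with $J=1$, the iterates of VRD$^2$ satisfy \eqref{claim} with
\[
\rho=\max\Big(1-\frac{1-\lambda}{2N},\;1-\frac{\mu\nu}{4}\Big).
\]
\end{corollary}

\appendices
\section{Proof of Theorem \ref{thm}}\label{app}

\subsection{Supporting lemma and outline}

We first define the error of the memory and show that a pass through the
pipeline contracts it. We then bound the gradient error by the memory error,
and finish with one induction.

Write $\sigma=\lambda^J$. Working block by block in \eqref{S} and \eqref{G}
gives
\begin{equation}
\|S_n\|\le Kh,\qquad \|G_n(z)-G_n(z')\|\le\delta h\|z-z'\|.
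\label{lip}
\end{equation}
Define the memory error of sample $n$ relative to a point $w$ by
\begin{align}
\bphi_n^i(w)=\delta h\max\big\{&\|\bu_n^i-PS_nw\|,\nonumber\\
&\|\bu_n^i-\bv_n^i+S_nw-PS_nw\|\big\},
\label{phi}
\end{align}
and let $\be_n^i=\bphi_n^i(\bw_i)$. The two norms compare the stored score and
the pipeline input, respectively, with the true score.

\begin{lemma}\label{lem}
In every realization, each function $\bphi_n^i$ is $\beta$-Lipschitz. Moreover,
for $i\ge d$,
\begin{align}
\delta h\,\|\bz_n^i-PS_n\bw_{i-d}\|&\le\sigma\be_n^{i-d}
\quad\text{for all }n,\label{out}\\
\bphi_n^{i+1}(\bw_{i-d})&\le\sigma\be_n^{i-d}
\quad\text{for }n=\bm_i.\label{reset}
\end{align}
\end{lemma}
\begin{IEEEproof}
The Lipschitz property follows from $\|S_n\|\le Kh$, because $P$ and $I-P$
have norm at most one.

Next, $P(\bu_n^i-\bv_n^i)=0$ for all $n$ and $i$. This holds for $i\le d$, when
the memory is zero. It is preserved by \eqref{uv}, since \eqref{z} and
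\eqref{mix} give
\[
P(\bz_n^i-S_n\bw_{i-d})=P(\bu_n^{i-d}-\bv_n^{i-d}).
\]
The input $\boldsymbol{p}=\bu_n^{i-d}-\bv_n^{i-d}+S_n\bw_{i-d}$ therefore
satisfies $P\boldsymbol{p}=PS_n\bw_{i-d}$. Using $(A^J-P)P=0$, we find
\begin{align*}
\bz_n^i-PS_n\bw_{i-d}&=(A^J-P)\boldsymbol{p}\\
&=(A^J-P)(\boldsymbol{p}-PS_n\bw_{i-d}).
\end{align*}
The last factor is the second vector in the definition of $\be_n^{i-d}$, so
\eqref{mix} yields \eqref{out}.

Finally, if $n=\bm_i$, then $\bu_n^{i+1}=\bz_n^i$ and
$\bv_n^{i+1}=S_n\bw_{i-d}$. Both vectors in the definition of
$\bphi_n^{i+1}(\bw_{i-d})$ then equal $\bz_n^i-PS_n\bw_{i-d}$, and
\eqref{reset} follows from \eqref{out}.
\end{IEEEproof}

\subsection{Error Recursions}

The two recursions concern the errors of the iterate and of the memory,
\[
x_i=\rms{\bw_i-w^\star},\qquad
y_i=\Big(\frac1N\sum_{n=1}^N\E(\be_n^i)^2\Big)^{1/2}.
\]
They are linked through the size and the error of the search direction,
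\[
s_i=\rms{\bg_i},\qquad \xi_i=\rms{\bg_i-\nabla R(\bw_i)}.
\]
Throughout this subsection, $i\ge d$.

\emph{The iterate.} Condition \eqref{step} implies $\mu\Lambda^2\le\nu$. By
\eqref{strong} and $\nabla R(w^\star)=0$, every $w$ satisfies
\begin{align*}
\|w-\mu\nabla R(w)-w^\star\|^2
&\le(1-2\mu\nu+\mu^2\Lambda^2)\|w-w^\star\|^2\\
&\le(1-\mu\nu/2)^2\|w-w^\star\|^2.
\end{align*}
The triangle inequality now gives
\begin{equation}
x_{i+1}\le\Big(1-\frac{\mu\nu}{2}\Big)x_i+\mu\xi_i,\qquad
s_i\le\Lambda x_i+\xi_i.
\label{rec.x}
\end{equation}

\emph{The memory.} If $n\ne\bm_i$, the stored vectors do not change, so
$\bphi_n^{i+1}(\bw_i)=\be_n^i$. If $n=\bm_i$, we have \eqref{reset}. Both
$\bw_i$ and $\bw_{i-d}$ lie within distance $\mu\sum_{j=i-d}^i\|\bg_j\|$ of
$\bw_{i+1}$. Since $\bphi_n^{i+1}$ is $\beta$-Lipschitz,
\[
\be_n^{i+1}\le\mu\beta\sum_{j=i-d}^i\|\bg_j\|+
\begin{cases}
\sigma\be_n^{i-d},&n=\bm_i,\\
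\be_n^i,&n\ne\bm_i.
\end{cases}
\]
For each $n$, the first case has probability $1/N$ and is independent of the
history. The triangle inequality for the norm
$(\frac1N\sum_n\E(\cdot)^2)^{1/2}$ therefore yields
\begin{equation}
y_{i+1}\le\sqrt{\Big(1-\frac1N\Big)y_i^2+\frac{\sigma^2}{N}y_{i-d}^2}
+\mu\beta\sum_{j=i-d}^is_j.
\label{rec.y}
\end{equation}

\emph{The gradient error.} Let $\bD_n=G_n(\bu_n^i)-G_n(PS_n\bw_i)$ and
$\bar{\bD}=\frac1N\sum_n\bD_n$. Subtracting \eqref{gradR} from \eqref{g}, and
writing $\bm$ for $\bm_i$, we obtain
\begin{align}
\bg_i-\nabla R(\bw_i)
&=\big[G_{\bm}(\bz_{\bm}^i)-G_{\bm}(PS_{\bm}\bw_i)\big]\nonumber\\
&\quad-\big[\bD_{\bm}-\bar{\bD}\big].
\label{split}
\end{align}
By \eqref{lip} and \eqref{out}, the first bracket has norm at most
$\sigma\be_{\bm}^{i-d}+\beta\|\bw_i-\bw_{i-d}\|$. Here
$\rms{\be_{\bm}^{i-d}}=y_{i-d}$, because $\bm$ is uniform and independent of
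the history. Given the history, the second bracket has mean square
\begin{equation}
\frac1N\sum_n\|\bD_n-\bar{\bD}\|^2\le\frac1N\sum_n\|\bD_n\|^2,
\label{var}
\end{equation}
and $\|\bD_n\|\le\be_n^i$ by \eqref{lip} and \eqref{phi}. Hence
\begin{equation}
\xi_i\le y_i+\sigma y_{i-d}+\mu\beta\sum_{j=i-d}^{i-1}s_j.
\label{rec.xi}
\end{equation}

\subsection{Linear Convergence of the Recursions}

Let $\alpha=(1-\sigma)/(2N)\le1/2$. Condition \eqref{step} and $\nu\le\Lambda$
imply
\begin{equation}
\mu\nu J\le1-\sigma,\qquad \mu J\Lambda\beta\le\frac{\alpha\nu}{40}.
\label{small}
\end{equation}
By Bernoulli's inequality and the first of these bounds,
\[
\rho^d\ge1-\frac{d\mu\nu}{4}\ge\frac{3+\sigma}{4}
\ge\max\Big(\frac34,\,\sigma\Big).
\]
For any $C>0$, the sequence $\varepsilon_j=(C\rho^j)^{1/2}$ thus satisfies
\begin{equation}
\sigma^2\varepsilon_{i-d}^2\le\sigma\varepsilon_i^2,\qquad
\varepsilon_j\le\tfrac43\varepsilon_i\quad\text{for }j\ge i-d.
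\label{window}
\end{equation}

We prove by induction on $i\ge d$ that
\begin{equation}
\begin{aligned}
x_j\le\varepsilon_j,\quad y_j&\le\tfrac{\nu}{10}\varepsilon_j
&&\text{for }0\le j\le i,\\
s_j&\le\tfrac32\Lambda\varepsilon_j&&\text{for }0\le j<i.
\end{aligned}
\label{hyp}
\end{equation}
For $i=d$, the left-hand sides are finitely many numbers from the start-up
phase. They are continuous in $\mu\in[0,\mu_0]$, and $\rho^j\ge3/4$ for
$j\le d$. So \eqref{hyp} holds at $i=d$ for a large enough $C$ that does not
depend on $\mu$.

Suppose that \eqref{hyp} holds at some $i\ge d$. By \eqref{window} and
\eqref{small},
\begin{equation}
\mu\beta\sum_{j=i-d}^i\tfrac32\Lambda\varepsilon_j
\le2\mu J\Lambda\beta\,\varepsilon_i\le\frac{\alpha\nu}{20}\varepsilon_i.
\label{drift}
\end{equation}
Substituting \eqref{window}--\eqref{drift} into \eqref{rec.xi} gives
\[
\xi_i\le\Big(\frac{\nu}{10}+\frac{\nu}{10}+\frac{\nu}{20}\Big)\varepsilon_i
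=\frac{\nu}{4}\varepsilon_i.
\]
It then follows from \eqref{rec.x} that
$s_i\le(\Lambda+\nu/4)\varepsilon_i\le\frac32\Lambda\varepsilon_i$ and
\[
x_{i+1}\le\Big(1-\frac{\mu\nu}{4}\Big)\varepsilon_i
\le\rho\,\varepsilon_i\le\varepsilon_{i+1}.
\]
With $s_i$ now bounded, \eqref{drift} also applies to the sum in
\eqref{rec.y}. Using \eqref{window} and $1-\frac1N+\frac{\sigma}{N}=1-2\alpha$,
we get
\begin{align*}
y_{i+1}&\le\frac{\nu}{10}\Big(\sqrt{1-2\alpha}+\frac{\alpha}{2}\Big)
\varepsilon_i\\
&\le\frac{\nu}{10}\sqrt{1-\alpha}\;\varepsilon_i
\le\frac{\nu}{10}\varepsilon_{i+1}.
\end{align*}
The second inequality holds because the two square roots differ by $\alpha$
divided by their sum, and the sum is at most $2$. The third holds because
$\rho\ge1-\alpha$.

This establishes \eqref{hyp} at $i+1$. Consequently
$\E\|\bw_i-w^\star\|^2=x_i^2\le C\rho^i$ for all $i\ge0$, which is
\eqref{claim}. \hfill$\blacksquare$

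\end{document}
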